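\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Problem}[1]{\textnormal{\textsf{#1}}}
\newcommand{\SC}{\Problem{SparsestCut}}
\newcommand{\BS}{\Problem{BalancedSeparator}}
\newcommand{\MC}{\Problem{MaxCut}}
\DeclareMathOperator{\fc}{fc_{LP}}
\DeclareMathOperator{\nnegrk}{rk_{+}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
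\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}[1]{\{-1,1\}^{#1}}
\newcommand{\gC}{\mathsf{C}}
\newcommand{\gS}{\mathsf{S}}

\title{Optimal linear programming bounds for Sparsest Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the \(O(\log n)\) approximation of Leighton and Rao for \SC{} is
optimal among all linear programming formulations of polynomial size, and that
polynomial size is the exact limit of its optimality. For unit demands,
(1) every LP of size \(n^{k}\) loses a factor of \(\Omega(\log n/\log k)\), and
(2) an explicit LP of size \(n^{O(k)}\) achieves a factor of
\(O(\log n/\sqrt{\log k})\), for every \(2\le k\le n\).
The lower bound holds on expanders, where it is tight for all these \(k\).
It extends to \BS{}, even with a demand graph of treewidth one.

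The proof of the lower bound has two new components: a construction of
Sherali--Adams solutions that avoids the quadratic loss of Gaussian rounding,
and a lifting theorem that adds no variables.
\end{abstract}

\section{Introduction}

Linear programs give some of the basic approximation algorithms for
partitioning graphs. Chief among them is the relaxation of Leighton and Rao
\cite{LR99}, which approximates \SC{} on \(n\) vertices within \(O(\log n)\)
using only triangle inequalities. Expanders show that this analysis is tight,
and the improvement to \(O(\sqrt{\log n})\) by Arora, Rao and Vazirani
\cite{ARV09} uses a semidefinite program. It is natural to ask whether a better
linear program, with arbitrary additional variables and inequalities, could
have done the same. As usual for extended formulations, we measure a linear
program only by its number of inequalities, so no complexity assumption is
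involved.

The objective of \SC{} is a ratio, and therefore the question needs a model of
formulations for fractional problems. Braun, Pokutta and Roy \cite{BPR}
introduced such a model. They proved that polynomial-size LPs cannot
approximate \SC{} within \(2-\varepsilon\), even for supply graphs of treewidth
two, and cannot approximate \BS{} within any constant.

In this work we determine the best factor of polynomial-size LPs for \SC{}: it
is \(\Theta(\log n)\), both for general demands and for unit demands (often
called uniform demands). For unit demands we also show that the factor drops to
\(o(\log n)\) as soon as the size is allowed to be \(n^{\omega(1)}\).

\subsection*{Related Work}

We work in the framework of \cite{BPZ,BPR}. The upper bound \(O(\log n)\) is
due to \cite{LR99} for unit demands and to \cite{LLR95,AR98} in general.

The closest lower bounds are those of Charikar, Makarychev and Makarychev
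\cite{CMM09}. They proved that \(K\) rounds of the Sherali--Adams hierarchy
have an integrality gap for \SC{} of order at least
\begin{equation}\label{eq:CMM}
  \max\left\{\frac{\log n}{K+\log\log n},\
  \sqrt{\frac{\log n}{\log K+\log\log n}}\right\}.
\end{equation}
The lifting theorems of \cite{CLRS16,KMR17} turn Sherali--Adams lower bounds
into bounds for all LPs, and can be combined with \cite{CMM09} when the demands
are part of the instance. They hide a small instance among many unused
variables, which does not preserve unit demands. We know of no earlier
superconstant lower bound for general LPs and unit demands.

On the positive side, O'Donnell and Schramm \cite{OS19} discovered that
Sherali--Adams can certify eigenvalue bounds for \MC{}; see also \cite{HST20}.
Our upper bounds build on their idea.

Exponential LP and SDP lower bounds for constant-factor approximation of
several problems were recently obtained in \cite{KL26,PP26}. Those methods
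bound the psd rank, and hence do not apply to our hard matrices, whose psd rank
is small. The preprint \cite{Ope26} reports NP-hardness of every constant
factor for unit demands. We use none of these results.

\subsection*{Contribution}

\begin{description}[leftmargin=1em,font=\normalfont\itshape]
\item[Optimal LP-hardness.]
  Every LP of size \(n^{k}\) for \SC{} with unit demands has approximation
  factor \(\Omega(\log n/\log k)\) (Theorem~\ref{thm:sc}). The hard instances
  are the relabelings of one bounded-degree expander. In particular, matching
  the factor of \cite{ARV09} by an LP requires size
  \(\exp(\exp(\Omega(\sqrt{\log n})))\). We obtain corresponding bounds for
  \BS{} and \MC{}; see Table~\ref{tab:results}.

\item[Sherali--Adams solutions without the square root.]
  We improve \eqref{eq:CMM} to \(\Omega(\log n/\log K)\)
  (Theorem~\ref{thm:SA}). The square root in \eqref{eq:CMM} comes from rounding
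  vectors by a random hyperplane. We start instead from edge percolation, and
  add a signed correction that cancels all correlation along long paths exactly
  while keeping the local distributions nonnegative.

\item[Lifting without gadgets.]
  If a Sherali--Adams solution has sparse Fourier support, then permuting and
  negating the variables of the instance already gives a matrix of nonnegative
  rank \(n^{\Omega(K)}\) (Theorem~\ref{thm:lift}). As no variable is added,
  expansion and unit demands are preserved.

\item[Linear programs beyond Leighton--Rao.]
  Adding \(n^{2k}\) classical inequalities to the Leighton--Rao LP improves its
  factor to \(O(\log n/\sqrt{\log k})\) on all graphs, and to
  \(O(\log n/\log k)\) on expanders (Theorem~\ref{thm:upper}). Thus for every
  fixed \(\varepsilon>0\), LPs of size \(\exp(n^{\varepsilon})\) achieve
  \(O(\sqrt{\log n})\). Moreover, the smallest LP that certifies a \(1/\alpha\)
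  fraction of the eigenvalue bound has size \(n^{n^{\Theta(1/\alpha)}}\)
  (Corollary~\ref{cor:tight}).
\end{description}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Problem & LP size & Lower bound & Upper bound\\ \hline
\SC, unit or general demands & \(n^{O(1)}\) & \(\Omega(\log n)\)
  & \(O(\log n)\) \cite{LR99,LLR95,AR98}\\
\SC, unit demands & \(n^{\Theta(k)}\) & \(\Omega(\log n/\log k)\)
  & \(O(\log n/\sqrt{\log k})\)\\
\SC, unit demands, expanders & \(n^{\Theta(k)}\) & \(\Omega(\log n/\log k)\)
  & \(O(\log n/\log k)\)\\
\BS, unit or matching demands & \(n^{\Theta(k)}\)
  & \(\Omega(\log n/\log k)\) & \\
\MC & \(n^{n^{\gamma(\delta)\varepsilon}}\)
  & \((1-\varepsilon,\frac12+\delta)\) &
\end{tabular}
\caption{\label{tab:results}Approximation by linear programs of a given size.}
\end{table}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the model and the hard graphs. The two
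components of the lower bound are developed in Sections~\ref{sec:SA}
and~\ref{sec:lift}, independently of each other, and are combined in
Section~\ref{sec:hard}. Section~\ref{sec:upper} contains the upper bounds and
can be read on its own.

\section{Preliminaries}\label{sec:prelim}

We write \(\log\) for the binary and \(\ln\) for the natural logarithm. For
\(c\colon E(K_n)\to\R_{\ge0}\) and \(X\subseteq[n]\), let \(c(\delta X)\) be
the total weight of the edges leaving \(X\). Let \(\lambda_2(c)\) be the second
smallest eigenvalue of the Laplacian of \(c\). We identify a graph with its
\(0/1\) weight function. Recall the \emph{eigenvalue bound}
\begin{equation}\label{eq:eig}
  c(\delta X)\ge\frac{\lambda_2(c)}{n}\,|X|\,(n-|X|).
\end{equation}

\subsection{Optimization Problems}

\begin{definition}[\(\SC(n)\)]
This minimization problem has
\begin{description}[nosep]
\item[instances] capacities and demands \(c,d\colon E(K_n)\to\R_{\ge0}\);
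\item[feasible solutions] the nonempty proper subsets \(X\) of \([n]\);
\item[measure] \(\val_{c,d}(X)=c(\delta X)/d(\delta X)\).
\end{description}
The subproblem with \emph{unit demands} \(d\equiv1\), where
\(d(\delta X)=|X|(n-|X|)\), is denoted by \(\SC_1(n)\).
\end{definition}

\begin{definition}[\(\BS(n,d)\)]
For fixed demands \(d\), this minimization problem has
\begin{description}[nosep]
\item[instances] capacities \(c\colon E(K_n)\to\R_{\ge0}\);
\item[feasible solutions] the sets \(X\subseteq[n]\) with
  \(d(\delta X)\ge\frac14\sum_{e}d(e)\);
\item[measure] \(\val_c(X)=c(\delta X)\).
\end{description}
\end{definition}

Any other fixed fraction in \((0,1/2]\) in place of \(1/4\) only changes our
constants. The maximization problem \(\MC(n)\) has the graphs on \([n]\) as
instances, all subsets of \([n]\) as solutions, and the fraction of cut edges
as measure.

\subsection{LP formulations and slack matrices}

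Let \(\gC\) and \(\gS\) be real functions on instances, the \emph{completeness}
and \emph{soundness guarantees}. An instance \(\mathcal I\) of a minimization
problem is \emph{sound} if \(\OPT(\mathcal I)\ge\gS(\mathcal I)\). We write the
measure as \(\val^{\rm num}/\val^{\rm den}\), with denominator \(1\) for
problems that are not fractional.

\begin{definition}[{\cite{BPZ,BPR}}]
A \emph{\((\gC,\gS)\)-approximate LP formulation} of a minimization problem
\(\mathcal P\) is a polyhedron \(P\) with the following data.
\begin{description}[nosep]
\item[Feasible solutions] Every solution \(X\) has a point \(p^X\in P\).
\item[Instances] Every sound instance \(\mathcal I\) has affine functions
  \(w^{\rm num}_{\mathcal I}\), \(w^{\rm den}_{\mathcal I}\) whose values at
  each \(p^X\) are \(\val^{\rm num}_{\mathcal I}(X)\) and
  \(\val^{\rm den}_{\mathcal I}(X)\).
\item[Guarantee] On \(P\) they satisfy \(w^{\rm den}_{\mathcal I}\ge0\) and
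  \(w^{\rm num}_{\mathcal I}\ge\gC(\mathcal I)\,w^{\rm den}_{\mathcal I}\).
\end{description}
Its \emph{size} is the number of inequalities describing \(P\), and
\(\fc(\mathcal P,\gC,\gS)\) is the least possible size. A formulation has
\emph{factor} \(\alpha\) if \(\gS=\OPT\) and \(\gC=\OPT/\alpha\); we then write
\(\fc(\mathcal P,\alpha)\). For maximization problems the inequalities
involving \(\gC\) and \(\gS\) are reversed.
\end{definition}

The \emph{slack matrix} has a row for each sound instance, a column for each
solution, and entries
\(\val^{\rm num}_{\mathcal I}(X)-\gC(\mathcal I)\val^{\rm den}_{\mathcal I}(X)\),
negated for maximization problems. The \emph{nonnegative rank} \(\nnegrk M\) is
the least number of nonnegative rank-one matrices with sum \(M\). We need one
direction of the factorization theorem, a consequence of Farkas's lemma.

\begin{theorem}[{\cite{BPZ,BPR}}]\label{thm:fact}
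Every submatrix \(M\) of the slack matrix satisfies
\(\nnegrk M\le\fc(\mathcal P,\gC,\gS)+1\).
\end{theorem}

\subsection{Sherali--Adams hierarchy}

Expectations over \(\cube m\) are uniform. We write
\(\chi_S(x)=\prod_{v\in S}x_v\) and \(\widehat f(S)=\E[f\chi_S]\), and identify
sets with their indicator functions.

\begin{definition}\label{def:pseudo}
A \emph{\(K\)-local pseudodensity} is a function \(D\colon\cube m\to\R\) of
degree at most \(K\) with \(\widehat D(\emptyset)=1\) and
\[
  \sum_{S\subseteq U}\widehat D(S)\chi_S\ge0\qquad\text{whenever }|U|\le K.
\]
For \(I\subseteq[m]\) let \(\mathcal S_j(I)\) be the family of \(j\)-element
sets \(S\subseteq[m]\setminus I\) such that \(\widehat D(S\cup T)\ne0\) for
some \(T\subseteq I\). We call \(D\) \emph{sparse} if
\(|\mathcal S_j(I)|\le m^{0.6j}\) for all \(j\ge1\) and \(|I|\le K\).
\end{definition}

A \(K\)-local pseudodensity is the same as a consistent family of distributions
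on all sets of at most \(K\) variables, i.e., a \(K\)-round Sherali--Adams
solution. In particular \(|\widehat D(S)|\le1\).

\begin{lemma}\label{lem:level}
If \(B\subseteq\cube m\) has measure \(\mu\) and \(t\ge1\), then
\(\sum_{|S|=j}\widehat B(S)^2\le4t^j(\mu+2^{-t})^2\).
\end{lemma}
\begin{proof}
Hypercontractivity \cite[Chapter~9]{OD14} states that
\(\sum_S(p-1)^{|S|}\widehat f(S)^2\le\|f\|_p^2\) for \(1\le p\le2\). With
\(p=1+1/t\), our sum is at most \(t^j\mu^{2t/(t+1)}\). Now \(\mu^{t/(t+1)}\) is
at most \(2\mu\) if \(\mu\ge2^{-t-1}\), and at most \(2^{-t}\) otherwise.
\end{proof}

\subsection{Base hard graphs}\label{sec:base}

Let \(G\) be a graph on \([m]\) with signs \(a_e\in\{-1,1\}\) on its edges. For
\(e=uv\) and \(x\in\cube m\) let \(\sigma_e(x)=a_ex_ux_v\). The edge is
\emph{violated} if \(\sigma_e(x)=-1\), and \(\viol(x)\) is the number of
violated edges. The \emph{double covers} \(G^{+}\) and \(G^{-}\) have vertex
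set \([m]\times\{-1,1\}\). In \(G^{\pm}\) the vertex \((u,b)\) is adjacent to
\((v,\pm a_{uv}b)\) for every edge \(uv\) of \(G\). Let \(e(W)\) be the number
of edges of \(G\) inside \(W\subseteq[m]\).

\begin{lemma}\label{lem:graph}
Fix an even \(\Delta\ge36\) and let \(\eta=16\Delta/\log m\). For every large
enough \(m\) there is a signed graph \(G\) on \([m]\) such that
\begin{enumerate}[label=(\roman*),nosep]
\item all degrees are \(\Delta-1\) or \(\Delta\), and the girth exceeds
  \(1/(2\eta)\);
\item \(e(W)\le(1+\eta)|W|\) whenever \(|W|\le m^{1/5}\);
\item \(\lambda_2(G^+)\ge\Delta/2\), and all adjacency eigenvalues of \(G^-\)
  are at least \(-2\sqrt\Delta-1\).
\end{enumerate}
\end{lemma}
\begin{proof}
Draw a \(\Delta\)-regular multigraph \(G_0\) from the configuration model. If
(ii) fails for \(G_0\), then for some \(v\le m^{1/5}\) there is a tree on \(v\)
vertices with \(r=\lfloor\eta v\rfloor+2\) further edges among them. Choose one
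half-edge of each further edge. Describe this structure by its root and by
recording, for each vertex in breadth-first order, which half-edges lead to
children and which are chosen. There are at most \(m3^{\Delta v}\)
descriptions. For a fixed description, expose the tree and then the partners of
the chosen half-edges. Each partner lies in the tree with conditional
probability at most \(2v/m\le m^{-3/4}\). Since \(r\ge2\) and \(v\le r/\eta\),
the probability of failure at size \(v\) is at most
\[
  m\cdot4^{\Delta v}\cdot m^{-3r/4}\le m^{r/2+r/8-3r/4}=m^{-r/8}.
\]
Each \(r\) arises from at most \(1+1/\eta\) values of \(v\), so (ii) holds with
probability \(1-o(1)\).

The multigraph is simple with probability bounded away from zero. By Friedman's
theorem \cite{Fri08}, the nontrivial adjacency eigenvalues of a random simple
\(\Delta\)-regular graph have absolute value at most \(2\sqrt{\Delta-1}+o(1)\)
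with probability \(1-o(1)\). Fix a simple \(G_0\) satisfying (ii) whose
nontrivial eigenvalues lie in \([-2\sqrt\Delta,2\sqrt\Delta]\). By
\cite{MSS15}, every \(\Delta\)-regular graph has a signing whose signed
adjacency matrix \(A_a\) has all eigenvalues at most \(2\sqrt{\Delta-1}\). Fix
such signs. The spectrum of \(G_0^\pm\) is the union of the spectra of \(G_0\)
and \(\pm A_a\). Hence \(\lambda_2(G_0^+)\ge\Delta-2\sqrt\Delta\), and the
eigenvalues of \(G_0^-\) are at least \(-2\sqrt\Delta\).

By (ii), the cycles of length at most \(1/(2\eta)\) are vertex disjoint. Delete
one edge from each to obtain \(G\). This removes a matching from each double
cover, changing the adjacency matrix by norm at most \(1\) and the Laplacian by
norm at most \(2\). Finally, \(\Delta-2\sqrt\Delta-2\ge\Delta/2\).
\end{proof}

\section{Sherali--Adams solutions from percolation}\label{sec:SA}

Throughout this section \(\Delta\) is fixed, \(m\) is large enough, and \(G\)
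is the signed graph from Lemma~\ref{lem:graph}. We set
\[
  s\coloneqq\left\lfloor\frac{\log m}{5000\Delta}\right\rfloor,
  \qquad L\coloneqq7s.
\]
Then \(\eta L\le1/40\), and the girth of \(G\) exceeds \(20L\).

\begin{theorem}\label{thm:SA}
Let \(2\le K\le m^{1/10}\) and \(8\ln(64K)/s\le\varepsilon<1\). There is a
sparse \(K\)-local pseudodensity \(D\) with \(\E[D\sigma_e]=1-\varepsilon\) for
every edge \(e\) of \(G\).
\end{theorem}

An assignment \(x\) defines the bisection \(\{(v,x_v):v\in[m]\}\) of the
expander \(G^+\), and this bisection cuts \(2\viol(x)\) edges. The theorem
therefore gives a Sherali--Adams gap of \(\Omega(\log m/\log K)\).

The starting point is percolation on a tree. Keep each edge with probability
\(1-\varepsilon\), and choose a uniform assignment violating no kept edge. Its
density is \(\prod_e(1+(1-\varepsilon)\sigma_e)\). On subgraphs of \(G\) these
densities are only approximately consistent, because a long path creates a
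small correlation between its ends. We shall remove this correlation exactly.

\subsection{Closures}

We first assign a subgraph to every small vertex set. Closures of this kind are
standard in proof complexity \cite{AR01,KMOW17}, and the use of long paths of
degree-two vertices goes back to \cite{ABLT06}.

We identify subgraphs with edge sets. Let \(U\subseteq[m]\). A \emph{\(U\)-bare
path} of a subgraph \(H\) is a path with \(L\) edges, all of whose \(L+1\)
vertices lie outside \(U\) and have degree \(2\) in \(H\). A
\emph{\(U\)-deletion} removes from \(H\) either the edges of a \(U\)-bare path,
or the edge at a leaf outside \(U\). We call \(H\) \emph{\(U\)-reduced} if it
admits no \(U\)-deletion. Observe that
\begin{equation}\label{eq:keep}
  \text{a \(U\)-deletion from \(H\) removes no edge of a \(U\)-reduced subgraph
  \(F\subseteq H\).}
\end{equation}
Indeed, \(F\) has no leaf outside \(U\). If it contained an edge of a
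\(U\)-bare path of \(H\), the whole path would be \(U\)-bare in \(F\). By
\eqref{eq:keep}, a union of \(U\)-reduced subgraphs is \(U\)-reduced.

Call \(W\subseteq[m]\) \emph{saturated} if
\(e(W')-e(W)\le(1+2\eta)|W'\setminus W|\) for all \(W'\supseteq W\) with
\(|W'|\le m^{1/5}\). The empty set is saturated.

\begin{lemma}\label{lem:size}
Let \(W\) be saturated and let \(F\) be \((W\cup S)\)-reduced with
\(|V(F)\cup W|\le m^{1/5}\). Then \(|V(F)\setminus W|\le8L|S|\). If
\(W=\emptyset\), then \(F\) is an edge-disjoint union of at most \(4|S|\) paths
with at most \(L+1\) edges each, whose inner vertices have degree \(2\) in
\(F\).
\end{lemma}
\begin{proof}
Let \(Y=V(F)\setminus W\), and let \(b\) be the number of edges of \(F\)
between \(Y\) and \(W\). Degrees refer to \(F\). At most \((1+2\eta)|Y|\) edges
of \(F\) meet \(Y\), so \(b+\sum_{v\in Y}(\deg v-2)\le4\eta|Y|\). Let \(Y_0\)
consist of the vertices of \(Y\) that lie in \(S\) or have degree at least
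\(3\). The other vertices of \(Y\) have degree \(2\). We have
\(\deg v\le3(\deg v-2)\) for degrees at least \(3\), and
\(\deg v\le3(\deg v-2)+4\) for degrees \(1\) and \(2\). Therefore
\[
  \tau\coloneqq b+\sum_{v\in Y_0}\deg v\le12\eta|Y|+4|S|.
\]
As \(F\) is reduced and the girth is large, \(Y\setminus Y_0\) induces in \(F\)
disjoint paths with at most \(L\) vertices each. Two edges leave each such
path, and both are counted by \(\tau\). Hence \(|Y|\le\tau+L\tau/2\le L\tau\).
Since \(12\eta L\le1/2\), we obtain \(\tau\le8|S|\) and \(|Y|\le8L|S|\). If
\(W=\emptyset\), splitting \(F\) at \(Y_0\) gives \(\tau/2\) paths as claimed.
\end{proof}

Let \(|U|\le K\). By Lemma~\ref{lem:size}, a \(U\)-reduced subgraph with at
most \(m^{1/5}\) vertices has at most \(8L|U|\le m^{1/5}/2\) vertices. These
subgraphs are therefore closed under union. The largest one is the
\emph{closure} \(\cl(U)\).

\begin{lemma}\label{lem:closure}
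If \(S\subseteq U\) and \(|U|\le K\), then \(\cl(S)\) arises from \(\cl(U)\) by
\(S\)-deletions. Moreover \(\cl(\emptyset)\) is empty, and \(\cl(\{u,v\})\) is
the single edge \(uv\) whenever \(uv\in E(G)\).
\end{lemma}
\begin{proof}
An \(S\)-reduced graph is \(U\)-reduced, so \(\cl(S)\subseteq\cl(U)\). Apply
\(S\)-deletions to \(\cl(U)\) as long as possible. The result is \(S\)-reduced,
hence contained in \(\cl(S)\), and it contains \(\cl(S)\) by \eqref{eq:keep}.
The size bound shows that \(\cl(\emptyset)\) is empty and that \(\cl(\{u,v\})\)
has at most \(16L\) vertices. The latter is thus a forest containing \(uv\),
with no leaves other than \(u\) and \(v\).
\end{proof}

\subsection{Local densities}

The correction terms are indexed by the family \(\mathcal Q(H)\) of subgraphs
of \(H\) with maximum degree at most \(2\). Each \(Q\in\mathcal Q(G)\) gets a
coefficient \(\kappa(Q)\) and a random set of marked edges.

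Let \(\xi=s+\xi_1+\xi_2\), where \(\xi_1,\xi_2\) are independent and uniform on
\([s]\). Thus \(s+2\le\xi\le3s\). Define
\[
  Z(Q)\coloneqq\prod_{C\text{ component of }Q}\Prob[\xi>|V(C)|],
  \qquad
  \kappa(Q)\coloneqq\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}Z(Q').
\]
Both functions are multiplicative over components, and
\(\kappa(\emptyset)=1\). This is a smoothed inclusion--exclusion over long
paths, in the spirit of the cluster method \cite{GJ79}.

\begin{lemma}\label{lem:kappa}
If \(Q\) is a path with at least one edge, then \(|\kappa(Q)|\le2/s^2\), and
\(\kappa(Q)=0\) when \(|Q|\le s\). If \(Q\) is a cycle of \(G\), then
\(|\kappa(Q)|\le9\).
\end{lemma}
\begin{proof}
Let \(f(t)=\sum_jf_jt^j=\E t^\xi\) and \(1/(1-f(t))=\sum_ju_jt^j\). Here
\(u_j\) is the probability that \(j\) is a partial sum of independent copies of
\(\xi\). Let \(A(t)=\sum_{j\ge1}\Prob[\xi>j]t^j\), so that
\(1+A(t)=(1-f(t))/(1-t)\). Write \(\kappa_v\) for the coefficient of a path on
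\(v\ge2\) vertices. Its edge subsets correspond to compositions of \(v\), whence
\[
  \kappa_v=[t^v]\frac{A}{1+A}=-[t^v]\frac{(1-t)f}{1-f}
  =-\sum_{j=s+2}^{3s+1}(f_j-f_{j-1})\,u_{v-j}.
\]
This vanishes for \(v\le s+1\). We have \(|f_j-f_{j-1}|\le1/s^2\), and an
interval of \(2s\) integers contains at most two partial sums. So
\(|\kappa_v|\le2/s^2\).

A cycle of \(G\) has \(v>3s+1\) vertices, and \(Z\) vanishes on it. Group its
proper edge subsets by the component of a fixed vertex. A component with \(j\)
vertices has \(j\) positions, so
\(\kappa(Q)=-\sum_{j<3s}j\Prob[\xi>j]\,\kappa_{v-j}\). This has absolute value
at most \(9\).
\end{proof}

Choose a uniformly random linear order on \(E(G)\). An edge of \(Q\) is
\emph{pendant} if one of its ends has degree \(1\) in \(Q\). The set \(X(Q)\)
of \emph{marked} edges consists of the pendant edges of \(Q\), together with
the smallest edge of every path with \(2s\) edges contained in \(Q\). The
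second rule is the winnowing scheme of \cite{SWA03}. It leaves no long gaps,
and yet marks few edges:

\begin{lemma}\label{lem:marks}
Let \(Q\) be a path or a cycle, and let \(I\) be a set of its non-pendant
edges. Then \(\Prob[I\subseteq X(Q)]\le(4/s)^{|I|}\).
\end{lemma}
\begin{proof}
A marked non-pendant edge \(e\) is the smallest edge of a subpath \(N_e\) with
\(s\) edges that starts with \(e\) and runs in one of the two directions. Fix
the directions for all \(e\in I\), in one of at most \(2^{|I|}\) ways. We show
by induction that the probability \(P(I)\) that each \(e\in I\) is smallest in
\(N_e\) is at most \((2/s)^{|I|}\).

Let \(N=\bigcup_{e\in I}N_e\). Call \(e\in I\) free if it lies in no \(N_{e'}\)
with \(e'\in I\setminus\{e\}\). Two subpaths \(N_e\) of free edges with the
same direction are disjoint, so at most \(2|N|/s\) edges are free. On the event
in question, the smallest edge of \(N\) is free. For a free \(e\), the event
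that \(e\) is smallest in \(N\) is independent of the order on
\(N\setminus\{e\}\), which determines the conditions for \(I\setminus\{e\}\).
Hence \(P(I)\le\sum_{e\text{ free}}P(I\setminus\{e\})/|N|\le(2/s)^{|I|}\).
\end{proof}

Put \(\rho=1-\varepsilon\). For a subgraph \(H\) we define, with the
expectation taken over the random order,
\begin{equation}\label{eq:DH}
  D_H\coloneqq\E\sum_{Q\in\mathcal Q(H)}\kappa(Q)
  \prod_{e\in X(Q)}\rho\sigma_e
  \prod_{e\in Q\setminus X(Q)}\rho(1+\sigma_e)
  \prod_{e\in H\setminus Q}(1+\rho\sigma_e).
\end{equation}
The term \(Q=\emptyset\) is the percolation density.

\begin{lemma}[Consistency]\label{lem:cons}
If \(H'\) arises from \(H\) by an \(S\)-deletion, then
\(\widehat{D_H}(S)=\widehat{D_{H'}}(S)\).
\end{lemma}
\begin{proof}
Let \(\partial J\) be the set of vertices of odd degree in \(J\). Expanding
\eqref{eq:DH} gives
\begin{equation}\label{eq:expand}
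  \widehat{D_H}(S)=\E\sum_{\substack{J\subseteq H\\ \partial J=S}}\
  \sum_{\substack{Q\in\mathcal Q(H)\\ X(Q)\subseteq J}}
  \kappa(Q)\,\rho^{|J\cup Q|}\prod_{e\in J}a_e.
\end{equation}
Fix the order, and let \(R=H\setminus H'\). We must show that the terms in
which \(J\) or \(Q\) meets \(R\) sum to zero.

Suppose that \(R\) is the edge at a leaf outside \(S\). Then \(J\) avoids \(R\)
because \(\partial J=S\). So does \(Q\), since otherwise this edge would be
pendant, and hence marked.

Now let \(R\) be an \(S\)-bare path. Then \(J\) either avoids or contains
\(R\). If \(Q\) meets \(R\), then \(R\) contains a marked edge: by the second
marking rule if \(R\subseteq Q\), and a pendant edge otherwise. So if \(J\)
avoids \(R\), then \(Q\) does too.

It remains to treat a fixed \(J\supseteq R\). Let \(R_0\) be the middle \(3s\)
edges of \(R\), and fix \(Q_0\in\mathcal Q(H\setminus R_0)\). For every
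\(A\subseteq R_0\) the graph \(Q=Q_0\cup A\) lies in \(\mathcal Q(H)\), and
\(J\cup Q\) does not depend on \(A\). Every path of \(H\) with \(2s\) edges
that meets \(R_0\) lies inside \(R\). Hence \(X(Q)\setminus R\) does not depend
on \(A\), and neither does the condition \(X(Q)\subseteq J\). The sum over
\(A\) is therefore a multiple of
\[
  \sum_{A\subseteq R_0}\kappa(Q_0\cup A)
  =\sum_{Q'\subseteq Q_0}(-1)^{|Q_0\setminus Q'|}Z(Q'\cup R_0).
\]
Every term on the right vanishes, as the component containing \(R_0\) has more
than \(3s\) vertices.
\end{proof}

\begin{lemma}[Positivity]\label{lem:pos}
If \(|U|\le K\) and \(H=\cl(U)\), then \(D_H(x)>0\) for all \(x\in\cube m\).
\end{lemma}
\begin{proof}
Fix \(x\), and let \(B\) be the set of violated edges. Put
\(\beta=2\rho/(1+\rho)\), so that \(\rho\le\beta\le1-\varepsilon/2\). The
assumption on \(\varepsilon\) gives
\begin{equation}\label{eq:beta}
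  \beta^s\le(64K)^{-4},\qquad \varepsilon s\ge8.
\end{equation}
Divide \eqref{eq:DH} by the positive number
\(\prod_{e\in H}(1+\rho\sigma_e(x))\), and consider the term of \(Q\). An edge
of \(Q\setminus B\) contributes a factor of at most \(\beta\). An edge of
\(Q\cap B\) contributes \(0\) if it is unmarked, and has absolute contribution
\(\rho/\varepsilon\le\beta/\varepsilon\) if it is marked. The marks of
different components are independent. By Lemma~\ref{lem:marks} and
\(4/(\varepsilon s)\le1/2\), the expected absolute value of the term is at most
the product, over the components \(C\) of \(Q\), of
\[
  \omega(C)\coloneqq|\kappa(C)|\,\beta^{|C|}\,
  \varepsilon^{-b_1(C)}\,2^{-b_2(C)}.
\]
Here \(b_1(C)\) and \(b_2(C)\) count the violated pendant and non-pendant edges
of \(C\). Consequently
\begin{equation}\label{eq:ratio}
  \left|\frac{D_H(x)}{\prod_{e\in H}(1+\rho\sigma_e(x))}-1\right|
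  \le\exp\Bigl(\sum_C\omega(C)\Bigr)-1,
\end{equation}
where \(C\) runs over the paths and cycles of \(H\) with more than \(s\) edges.

By Lemma~\ref{lem:size}, we can split \(H\) into at most \(32K\) paths, called
\emph{pieces}, with fewer than \(s\) edges each and with inner vertices of
degree \(2\) in \(H\). Orient each \(C\), and choose a first edge if it is a
cycle. The \emph{itinerary} of \(C\) is the sequence of directed pieces that it
traverses, the first and last perhaps only in part.

Suppose that \(js\le|C|<(j+1)s\). Record the directed pieces containing the
edges of \(C\) in positions \(1,s,2s,\dots,js\) and \(|C|\). The part of the
itinerary from one recorded piece to the next is a path with at most \(3s\)
edges, so by the girth it is determined by its ends. Hence at most
\((64K)^{j+2}\) itineraries occur for this \(j\).

An itinerary belongs to at most one cycle, which has
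\(\omega(C)\le9\beta^{js}\). A path with a given itinerary is determined by its
first and last edges, and it does not fit into a single piece. If it starts
with the edge \(e\) of its first piece, then the later edges of that piece are
non-pendant edges of the path. Let \(r(e)\) be the number of violated edges
among them. The values \(r(e)\) are distinct for distinct violated \(e\).
Summing over the first piece therefore gives
\[
  \sum_{e\notin B}2^{-r(e)}+\frac1\varepsilon\sum_{e\in B}2^{-r(e)}
  \le s+\frac2\varepsilon\le2s.
\]
The same bound holds at the other end, and the two ends involve disjoint sets
of edges of the path. By Lemma~\ref{lem:kappa}, the paths with this itinerary
and this \(j\) contribute at most \((2/s^2)(2s)^2\beta^{js}=8\beta^{js}\).
Using \eqref{eq:beta},
\[
  \sum_C\omega(C)\le17\sum_{j\ge1}(64K)^{j+2}(64K)^{-4j}<\frac12.
\]
So the right-hand side of \eqref{eq:ratio} is less than \(1\).
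\end{proof}

\subsection{The pseudodensity}

\begin{proof}[Proof of Theorem~\ref{thm:SA}]
Define \(\widehat D(S)=\widehat{D_{\cl(S)}}(S)\) for \(|S|\le K\), and
\(\widehat D(S)=0\) otherwise. Let \(|U|\le K\). By Lemmas~\ref{lem:closure}
and~\ref{lem:cons}, the function \(\sum_{S\subseteq U}\widehat D(S)\chi_S\) is
the average of \(D_{\cl(U)}\) over the variables outside \(U\). It is positive
by Lemma~\ref{lem:pos}. Also \(D_{\cl(\emptyset)}=1\), and
\(D_{\cl(\{u,v\})}=1+\rho\sigma_{uv}\) for every edge \(uv\). Thus \(D\) is a
\(K\)-local pseudodensity with \(\E[D\sigma_e]=\rho\).

To prove sparsity, fix \(I\) with \(|I|\le K\). Among the sets \(W\supseteq I\)
with \(|W|\le m^{1/5}\), choose one maximizing \(e(W)-(1+2\eta)|W|\). It is
saturated. Comparing it with \(I\) and using Lemma~\ref{lem:graph}(ii) gives
\(-\eta|W|\ge-(1+2\eta)K\). So \(|W|=O(K\log m)\), and in particular
\(|W|\le m^{1/5}/2\). Let \(W^+\) consist of \(W\) and its neighbors. Then
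\(|W^+|\le\sqrt m\).

Let \(S\in\mathcal S_j(I)\), witnessed by \(T\subseteq I\), and let
\(F=\cl(S\cup T)\). This graph is \((W\cup S)\)-reduced, so
\(|V(F)\setminus W|\le8Lj\) by Lemma~\ref{lem:size}. By \eqref{eq:expand}, some
\(J\subseteq F\) has \(\partial J=S\cup T\). Hence every vertex of \(S\) is
connected in \(F\) to another vertex of \(S\cup T\). It follows that every
component of \(F-W\) meeting \(S\) either meets \(W^+\) or contains two
vertices of \(S\).

Take these components, together with the vertices of \(S\cap W\) as singletons.
They are disjoint connected sets covering \(S\), with at most \(9Lj\) vertices
in total. If \(p\) of them meet \(W^+\) and \(q\) do not, then \(p+2q\le j\).
There are at most \(4^j\) choices of \((p,q)\), and at most
\(|W^+|^pm^q\le m^{j/2}\) choices of one root in each set, taken from \(W^+\)
when possible. Given the roots, the sets are described by a breadth-first
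search using \(\Delta\) bits per vertex. One more bit per vertex describes
\(S\). As \(9(\Delta+1)L\le0.05\log m\),
\[
  |\mathcal S_j(I)|\le\bigl(4\sqrt m\cdot2^{9(\Delta+1)L}\bigr)^j\le m^{0.6j}.
  \qedhere
\]
\end{proof}

\section{Lifting without gadgets}\label{sec:lift}

Let \(\Gamma\) be the set of signed permutations \(g=(\pi,b)\), where \(\pi\)
permutes \([m]\) and \(b\in\cube m\). For \(y\in\cube m\) define
\(gy\in\cube m\) by \((gy)_v=b_vy_{\pi(v)}\). We write \(g|_I\) for
\((\pi(v),b_v)_{v\in I}\).

\begin{theorem}\label{thm:lift}
Let \(m\) be large enough, and let \(1\le k\le m^{1/50}\) be an integer. Let
\(f\colon\cube m\to[0,1]\) satisfy \(\E[Df]\le-1/m\) for some sparse
\(2k\)-local pseudodensity \(D\). Then the \(\Gamma\times\cube m\) matrix
\(M(g,y)=f(gy)\) has
\[
  \nnegrk M\ge\tfrac13\,m^{k/40-1}.
\]
\end{theorem}

We use the decomposition into dense pieces from \cite{GLMWZ16,KMR17,GPW17},
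which was also applied to random instances in \cite{BR20}. The Fourier estimate
is in the spirit of the analysis of hidden matchings \cite{GKKRW07}. Sparsity
of \(D\) takes over the role of the gadget.

\begin{proof}
Let \(\mu\) denote uniform measure, and for a matrix \(N\) let
\(\Lambda(N)=\E_{g,y}[D(gy)N(g,y)]\). Then \(\Lambda(M)=\E[Df]\le-1/m\). We
shall prove that all \(A\subseteq\Gamma\) and \(B\subseteq\cube m\) satisfy
\begin{equation}\label{eq:rect}
  \Lambda(A\times B)\ge-3m^{-k/40}.
\end{equation}
Every term of a nonnegative factorization of \(M\) has rank one and entries in
\([0,1]\), and is hence a convex combination of rectangles. So \eqref{eq:rect}
implies the theorem.

\emph{Decomposition.} Start with \(A_0=A\), and repeat the following while
\(\mu(A_0)>m^{-k/20}\). Choose an inclusion-maximal set \(I\), possibly empty,
for which some value \(\iota\) satisfies
\(\Prob_{g\in A_0}[g|_I=\iota]\ge m^{-0.9|I|}\). Remove the \emph{piece}
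\(A'=\{g\in A_0:g|_I=\iota\}\) from \(A_0\). Before the removal,
\[
  \mu(A_0)\le m^{0.9|I|}\Prob_{g\in\Gamma}[g|_I=\iota]
  \le m^{0.9|I|}\Bigl(\frac{\mathrm e}{2m}\Bigr)^{|I|}\le m^{-|I|/20},
\]
so \(|I|<k\). No pair \((I,\iota)\) occurs twice, so there are at most
\(m^{3k}\) pieces. By maximality, on a piece the restriction of \(g\) to a
\(j\)-set \(S\) disjoint from \(I\) takes each value with probability at most
\(m^{-0.9j}\). Thus for every \(j\)-set \(S'\),
\begin{equation}\label{eq:dense}
  \Prob_{g\in A'}[\pi(S)=S']\le(2j)^jm^{-0.9j}.
\end{equation}

\emph{The remainder.} Let
\(\phi(g)=\E_y[D(gy)B(y)]=\sum_S\widehat D(S)\chi_S(b)\widehat B(\pi(S))\).
Sparsity with \(I=\emptyset\) gives
\(\sum_{|S|=j}\widehat D(S)^2\le m^{0.6j}\le\binom mj\) for \(j\le2k\). Hence
\[
  \E_g\phi(g)^2=\sum_{j\le2k}\binom mj^{-1}
  \sum_{|S|=j}\widehat D(S)^2\sum_{|S'|=j}\widehat B(S')^2\le1.
\]
By Cauchy--Schwarz, the final set \(A_0\) satisfies
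\(|\Lambda(A_0\times B)|\le m^{-k/40}\).

\emph{A single piece.} Fix a piece \(A'\) with its set \(I\), and fix
\(\zeta\in\cube I\). The set \(B'=\{y\in B:(gy)_I=\zeta\}\) is the same for all
\(g\in A'\). For \(S\subseteq[m]\setminus I\) put
\[
  h(S)=\E_{g,y}[A'(g)B'(y)\chi_S(gy)],\qquad
  q(S)=\sum_{T\subseteq I}\widehat D(S\cup T)\chi_T(\zeta).
\]
Then \(h(\emptyset)=\mu(A')\mu(B')\), and
\begin{equation}\label{eq:piece}
  \Lambda(A'\times B')=q(\emptyset)h(\emptyset)
  +\sum_{j=1}^{2k}\ \sum_{S\in\mathcal S_j(I)}q(S)h(S).
\end{equation}
Always \(|q(S)|\le2^k\). If \(|S|\le k\), then
\(\sum_{S'\subseteq S}q(S')\chi_{S'}\) is the local density of \(D\) on
\(S\cup I\), with the variables in \(I\) set to \(\zeta\). It is nonnegative,
so
\begin{equation}\label{eq:q}
  |q(S)|\le q(\emptyset)\qquad\text{for }|S|\le k.
\end{equation}

To bound \(h\), let \(A'_\pi=\{b:(\pi,b)\in A'\}\), so that
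\(h(S)=\E_\pi[\widehat{A'_\pi}(S)\,\widehat{B'}(\pi(S))]\). Put \(t=m^{0.04}\)
and \(V_j(\pi)=\sum_{S\in\mathcal S_j(I)}\widehat{B'}(\pi(S))^2\le1\).
Cauchy--Schwarz and Lemma~\ref{lem:level} give
\begin{align*}
  \sum_{S\in\mathcal S_j(I)}|h(S)|
  &\le2t^{j/2}\E_\pi\Bigl[(\mu(A'_\pi)+2^{-t})\sqrt{V_j(\pi)}\Bigr]\\
  &\le2t^{j/2}\Bigl(\mu(A')\sqrt{\E_{g\in A'}V_j(\pi)}+2^{-t}\Bigr).
\end{align*}
Sparsity, \eqref{eq:dense} and Lemma~\ref{lem:level} give
\[
  \E_{g\in A'}V_j(\pi)\le
  m^{0.6j}\cdot(2j)^jm^{-0.9j}\cdot4t^j(\mu(B')+2^{-t})^2.
\]
For \(1\le j\le2k\) we have \(t\sqrt{2j}\,m^{-0.15}\le2m^{-0.1}\). Therefore
\[
  \sum_{S\in\mathcal S_j(I)}|h(S)|\le m^{-j/20}h(\emptyset)+3t^k2^{-t}.
\]
Insert this into \eqref{eq:piece}. By \eqref{eq:q} and
\(\sum_{j\ge1}m^{-j/20}\le1\), the term \(q(\emptyset)h(\emptyset)\) absorbs
the multiples of \(h(\emptyset)\) coming from \(j\le k\). Using \(|q(S)|\le2^k\)
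for everything else,
\[
  \Lambda(A'\times B')\ge-2^km^{-k/20}h(\emptyset)-6k(2t)^k2^{-t}.
\]

\emph{Summation.} The rectangles \(A'\times B'\) are disjoint, so their values
\(h(\emptyset)\) sum to at most \(1\). There are at most \(2^km^{3k}\) of them,
and \(t\ge5k\log m\). Their total contribution is thus at least
\(-2^km^{-k/20}-m^{4k}2^{-t}\ge-2m^{-k/40}\). Together with the remainder, this
proves \eqref{eq:rect}.
\end{proof}

\section{LP-hardness of \SC{}, \BS{} and \MC{}}\label{sec:hard}

All our hardness results come from one matrix. Let \(G\) be the signed graph of
Lemma~\ref{lem:graph}, with edge set \(E\). Let \(n=2m\), and identify \([n]\)
with \([m]\times\{-1,1\}\). For \(g=(\pi,b)\in\Gamma\), let \(G_g^\pm\) be the
image of \(G^\pm\) under the relabeling \((v,z)\mapsto(\pi(v),b_vz)\). For
\(y\in\cube m\), let \(X_y=\{(i,y_i):i\in[m]\}\). The preimage of \(X_y\) under
the relabeling is \(X_{gy}\). Hence
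\begin{equation}\label{eq:cuts}
  X_y\text{ cuts }2\viol(gy)\text{ edges of }G_g^+
  \text{ and }2|E|-2\viol(gy)\text{ edges of }G_g^-.
\end{equation}
By \eqref{eq:eig} and Lemma~\ref{lem:graph}, we have
\(\viol(x)\ge\Delta m/8\ge|E|/4\) for all \(x\).

\begin{lemma}\label{lem:matrix}
For every even \(\Delta\ge36\) there is a constant \(C_\Delta\) such that the
following holds for large enough \(n=2m\). If \(k\ge2\) is real and
\(C_\Delta\log k/\log n\le\varepsilon\le1/4\), then the matrix
\[
  M_\varepsilon(g,y)\coloneqq\viol(gy)/|E|-\varepsilon
\]
is nonnegative, and \(\nnegrk M_\varepsilon>n^k+1\).
\end{lemma}
\begin{proof}
Let \(k'=\lceil100k\rceil\). For a large enough \(C_\Delta\), the hypothesis
implies \(k'\le m^{1/50}\) and \(\varepsilon\ge8\ln(128k')/s\). Let \(D\) be
given by Theorem~\ref{thm:SA} with \(K=2k'\). The function
\(f=\viol/|E|-\varepsilon\) takes values in \([0,1]\), and
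\(\E[Df]=-\varepsilon/2\le-1/m\). Theorem~\ref{thm:lift} gives
\(\nnegrk M_\varepsilon\ge m^{k'/40-1}/3\ge m^{2k}/3>(2m)^k+1\).
\end{proof}

\begin{theorem}[LP-hardness for \SC]\label{thm:sc}
There is a constant \(\gamma>0\) such that for all large enough even \(n\), all
real \(k\ge2\), and all \(1\le\alpha\le\gamma\log n/\log k\),
\[
  \fc(\SC_1(n),\alpha)\ \ge\
  \fc\Bigl(\SC_1(n),\frac{\lambda_2}{\alpha n},\frac{\lambda_2}{n}\Bigr)
  \ >\ n^k.
\]
This holds even if the instances are restricted to the relabelings of one graph
with maximum degree at most \(36\) and \(\lambda_2\ge18\).
\end{theorem}
\begin{proof}
By \eqref{eq:eig}, every instance has \(\OPT\ge\lambda_2/n\). So every instance
is sound, and the first inequality follows. For the second, take \(\Delta=36\),
\(\gamma=1/(4C_\Delta)\) and \(\varepsilon=1/(4\alpha)\). Then
\[
  \frac{\lambda_2(G_g^+)}{\alpha n}\ge\frac{\Delta}{4\alpha m}
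  \ge\frac{2\varepsilon|E|}{m^2}.
\]
Thus on the instances \(G_g^+\), a formulation also achieves the completeness
guarantee \(2\varepsilon|E|/m^2\). The solution \(X_y\) separates \(m^2\)
pairs, so by \eqref{eq:cuts} its slack is \(2|E|\,M_\varepsilon(g,y)\). Apply
Lemma~\ref{lem:matrix} and Theorem~\ref{thm:fact}.
\end{proof}

For \BS{}, the factor in \cite{BPR} is an arbitrary constant, and the treewidth
of the demand graph grows with this constant. We obtain a logarithmic factor
with treewidth one.

\begin{theorem}[LP-hardness for \BS]
There is a constant \(\gamma>0\) such that the following holds for all large
enough even \(n\). Let \(d\) be the unit demand function or the indicator of a
perfect matching. If \(k\ge2\) and \(1\le\alpha\le\gamma\log n/\log k\), then
\(\fc(\BS(n,d),\alpha)>n^k\).
\end{theorem}
\begin{proof}
Take \(\Delta=36\). In the second case we may assume that the matching pairs
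\((i,1)\) with \((i,-1)\). In both cases every \(X_y\) is feasible, and both
sides of a feasible solution have at least \(n/8\) vertices. By
\eqref{eq:eig}, \(\OPT(G_g^+)\ge7\Delta n/128\ge|E|/5\). A formulation with
factor \(\alpha\) therefore achieves the guarantee \(|E|/(5\alpha)\) on these
instances. The resulting slack is \(2|E|\,M_\varepsilon(g,y)\) with
\(\varepsilon=1/(10\alpha)\), and we conclude as before.
\end{proof}

The lower bound of \cite{CMM09,KMR17} for \MC{} has the form
\(\exp(n^{c})\), where \(c>0\) depends on the guarantees. We obtain an exponent
that is linear in the completeness error.

\begin{theorem}[LP-hardness for \MC]
For every \(\delta\in(0,1/4)\) there is \(\gamma>0\) such that for all large
enough even \(n\) and all \(1/(\gamma\log n)\le\varepsilon\le1/4\),
\[
  \fc\bigl(\MC(n),1-\varepsilon,\tfrac12+\delta\bigr)
  >n^{n^{\gamma\varepsilon}}.
\]
\end{theorem}
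\begin{proof}
By Lemma~\ref{lem:graph}, a cut of \(G_g^-\) contains at most a fraction
\(\frac12+\frac{2\sqrt\Delta+1}{2(\Delta-1)}\) of the edges. These instances
are sound for large enough \(\Delta=\Delta(\delta)\). By \eqref{eq:cuts}, the
slack of \(X_y\) is \(M_\varepsilon(g,y)\). Apply Lemma~\ref{lem:matrix} with
\(\gamma=1/C_\Delta\) and \(k=n^{\gamma\varepsilon}\).
\end{proof}

\section{A linear program beyond Leighton--Rao}\label{sec:upper}

We now turn to upper bounds. For an integer \(k\ge2\), let \(P_k\) be the cone
of semimetrics \(z\) on \([n]\) that satisfy the \emph{\(2k\)-gonal
inequalities} \cite{DL97}
\begin{equation}\label{eq:gonal}
  \sum_{i,j=1}^k\bigl(z(u_i,u_j)+z(v_i,v_j)\bigr)\le2\sum_{i,j=1}^kz(u_i,v_j)
  \qquad(u_1,\dots,u_k,v_1,\dots,v_k\in[n]).
\end{equation}
Including the triangle inequalities, \(P_k\) has at most \(2n^{2k}\)
inequalities. We represent a solution \(X\) by its cut semimetric. It lies in
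\(P_k\), because its slack in \eqref{eq:gonal} is \(2(p-q)^2\) when \(X\)
contains \(p\) of the \(u_i\) and \(q\) of the \(v_i\). An instance \(c\) is
represented by \(\sum_ec_ez_e\) and \(\sum_ez_e\), where \(e\) runs over
\(E(K_n)\).

\begin{theorem}\label{thm:upper}
There is a constant \(\gamma>0\) such that for all \(2\le k\le n\), all
capacities \(c\) and all \(z\in P_k\),
\begin{align}
  \sum_ec_ez_e&\ge\frac{\log k}{40\ln n}\cdot\frac{\lambda_2(c)}{n}\sum_ez_e,
  \label{eq:up1}\\
  \sum_ec_ez_e&\ge\frac{\gamma\sqrt{\log k}}{\log n}\cdot\OPT(c)\sum_ez_e.
  \label{eq:up2}
\end{align}
In particular, \(P_k\) is a formulation of \(\SC_1(n)\) with factor
\(O(\log n/\sqrt{\log k})\).
\end{theorem}

The first step shows that correlations cannot decay much faster than
exponentially along a random walk, until they are of order \(1/k\). This is a
version for semimetrics of the idea in \cite{OS19}.

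For probability measures \(\nu,\nu'\) on \([n]\), let
\(z(\nu,\nu')=\E_{u\sim\nu,v\sim\nu'}z(u,v)\). Consider an irreducible
reversible Markov chain \((X_t)\) on \([n]\) in continuous time, started from
its stationary distribution \(\mu\). Let
\(p_t(x,y)=\Prob[X_t=y\mid X_0=x]/\mu_y\), which is symmetric in \(x\) and
\(y\). Set
\[
  F(t)\coloneqq\E z(X_0,X_t),\qquad R\coloneqq z(\mu,\mu).
\]

\begin{lemma}\label{lem:walk}
Let \(2\le k\le n\) and \(z\in P_k\). Suppose that the chain has spectral gap
\(\lambda\), that \(\min_v\mu_v\ge n^{-3}\), and that \(R>0\). If
\(F(\tau)\le R/2\), then \(\lambda\tau\le20\ln n/\log k\).
\end{lemma}
\begin{proof}
Averaging \eqref{eq:gonal} over independent samples gives
\[
  (1-1/k)\bigl(z(\nu,\nu)+z(\nu',\nu')\bigr)\le2z(\nu,\nu').
\]
For \(\theta\in[0,1]\), take \(\nu=\theta\delta_x+(1-\theta)\mu\), where
\(\delta_x\) is the point mass at \(x\). Let \(\nu'\) be the law of \(X_t\)
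given \(X_0=x\), and average over \(x\sim\mu\). With \(r(t)=1-F(t)/R\),
reversibility yields
\[
  (1-1/k)\bigl(2-\theta^2-r(2t)\bigr)\le2-2\theta r(t).
\]
The triangle inequality gives \(0\le F\le2R\), so \(|r|\le1\). If
\(r(t)\ge0\), the choice \(\theta=r(t)\) therefore shows that
\begin{equation}\label{eq:square}
  r(2t)\ge r(t)^2-3/k.
\end{equation}
Let \(T\) be the largest power of two with \(2\cdot4^T\le k\), or \(T=1\) if
\(k<8\). Then \(T\ge(\log k)/5\). From \(r(\tau)\ge1/2\) and
\eqref{eq:square}, induction gives \(r(j\tau)\ge2\cdot4^{-j}\) for
\(j=1,2,4,\dots,T\). In particular \(r(T\tau)\ge1/k\ge1/n\).

On the other hand, \(|p_t(x,y)-1|\le\mathrm e^{-\lambda t}/\sqrt{\mu_x\mu_y}\),
so \(r(t)\le n^3\mathrm e^{-\lambda t}\). Hence \(\lambda T\tau\le4\ln n\).
\end{proof}

For \eqref{eq:up1} we use the random walk on the given graph. For
\eqref{eq:up2} we build a walk adapted to \(z\), which plays the role of an
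expander flow \cite{ARV09}. We bound its displacement by the classical
comparison of speed and entropy; see \cite{Var85,EK10}. We also need the
\(\pi/2\) theorem \cite{Nes98} in its dual form: for every positive
semidefinite \(n\times n\) matrix \(A\) there is a probability vector
\(\varphi\) with
\begin{equation}\label{eq:groth}
  A\preceq\frac\pi2\Bigl(\max_{y\in\cube n}y^\top Ay\Bigr)\diag(\varphi).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that the support of \(c\) is connected, as otherwise both
right-hand sides vanish. The discrete metric lies in \(P_k\), so by continuity
we may also assume that all \(z_e\) are positive.

For \eqref{eq:up1}, take the chain with transition rates \(c_{uv}\). It has
uniform \(\mu\), spectral gap \(\lambda_2(c)\), and \(R=2n^{-2}\sum_ez_e\). The
triangle inequality gives \(F(t)\le(2t/n)\sum_ec_ez_e\). Now \eqref{eq:up1} is
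Lemma~\ref{lem:walk} with \(\tau=nR/(4\sum_ec_ez_e)\).

For \eqref{eq:up2}, scale \(c\) and \(z\) so that \(\OPT(c)=2/n^2\) and
\(\sum_ec_ez_e=1\). Write \(\E_{u,v}\) for the average over independent uniform
vertices. We have to show that \(\E_{u,v}z(u,v)=O(\log n/\sqrt{\log k})\).
Decomposing \(f\in\R^n\) into level sets gives
\begin{equation}\label{eq:L1}
  \E_{u,v}|f(u)-f(v)|\le\sum_{e=uv}c_e|f(u)-f(v)|.
\end{equation}

\emph{A walk with constant spectral gap.} Let \(\mathcal L\) be the Laplacian
of the weights \(w_e=c_e/z_e\). By \eqref{eq:L1} and Cauchy--Schwarz, every
\(f\) with \(\sum_vf(v)=0\) satisfies
\(\sum_v|f(v)|\le n\sqrt{f^\top\mathcal Lf}\). Apply this to
\(f=\mathcal L^+y\), where \(\mathcal L^+\) is the pseudoinverse and
\(y\in\cube n\). As \(f^\top\mathcal Lf=y^\top f\le\sum_v|f(v)|\), we get
\(y^\top\mathcal L^+y\le n^2\). By \eqref{eq:groth}, there is a probability
vector \(\varphi\) with
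\[
  \mathcal L^+\preceq\Phi\coloneqq2n\diag(1+n\varphi_v).
\]
For \(f\) of sum zero and any \(y\in\R^n\) we have
\((y^\top f)^2\le(y^\top\Phi y)(f^\top\mathcal Lf)\). Taking \(y=\Phi^{-1}f\)
shows that \(f^\top\Phi^{-1}f\le f^\top\mathcal Lf\).

Define a probability measure by \(\mu_v=1/(Nn(1+n\varphi_v))\). The normalizing
constant \(N\) lies in \([1/2,1]\) by Jensen's inequality. Hence
\(n^{-3}\le\mu_v\le2/n\), and \(\diag(\mu)\preceq4\Phi^{-1}\). It follows that
\(\Var_\mu f\le4f^\top\mathcal Lf\), first for \(f\) of sum zero, and then for
all \(f\) by translation. So the chain with rate \(w_{uv}/\mu_u\) from \(u\) to
\(v\) is reversible for \(\mu\) and has spectral gap at least \(1/4\).

\emph{Its displacement.} Let
\(\Ent(t)=\sum_{x,y}\mu_x\mu_yp_t(x,y)\ln p_t(x,y)\). This is nonnegative, and
\(\Ent(0)\le\ln n\). For \(t>0\), a vertex \(x\) and a pair \(e=uv\),
abbreviate \(p=p_t(x,u)\) and \(p'=p_t(x,v)\). The heat equation
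\(\partial_tp_t(x,\cdot)=-\diag(\mu)^{-1}\mathcal Lp_t(x,\cdot)\) gives
\[
  -\Ent'(t)=\sum_{x,e}\mu_xw_e(p-p')\ln\frac p{p'}
  \ge\sum_{x,e}\mu_xw_e\frac{2(p-p')^2}{p+p'}.
\]
Together with \(|z(x,u)-z(x,v)|\le z_e\), it also gives
\[
  F'(t)\le\sum_{x,e}\mu_xc_e|p-p'|
  \le\Bigl(\sum_{x,e}\mu_xc_ez_e\frac{p+p'}2\Bigr)^{1/2}
  \Bigl(\sum_{x,e}\mu_xw_e\frac{2(p-p')^2}{p+p'}\Bigr)^{1/2}.
\]
The first factor equals \(1\), because \(\sum_x\mu_xp_t(x,u)=1\). Thus
\(F'\le\sqrt{-\Ent'}\). Integrating and applying Cauchy--Schwarz, we obtain
\(F(t)\le\sqrt{t\ln n}\). Lemma~\ref{lem:walk} with \(\tau=R^2/(4\ln n)\) now
yields
\[
  R^2\le320(\ln n)^2/\log k.
\]

\emph{Returning to the uniform measure.} For \(f=z(x,\cdot)\), the right-hand
side of \eqref{eq:L1} is at most \(1\). Since \(\mu_v\le2/n\), the uniform
average of \(f\) exceeds its \(\mu\)-average by at most \(2\). Averaging over
\(x\sim\mu\) and using the triangle inequality, we conclude that
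\(\E_{u,v}z(u,v)\le2(R+2)=O(\log n/\sqrt{\log k})\).
\end{proof}

Together with Theorem~\ref{thm:sc}, this gives the following tight statements.

\begin{corollary}\label{cor:tight}
Let \(n\) run through the even integers.
\begin{enumerate}
\item The best factor of polynomial-size LP formulations is
  \(\Theta(\log n)\), both for \(\SC(n)\) and for \(\SC_1(n)\).
\item The problem \(\SC_1(n)\) has formulations of size at most \(n^{k(n)}\)
  and factor \(o(\log n)\) if and only if \(k(n)\to\infty\).
\item There is a constant \(\alpha_0\) such that for
  \(\alpha_0\le\alpha\le(\log n)/\alpha_0\),
  \[
    \fc\Bigl(\SC_1(n),\frac{\lambda_2}{\alpha n},\frac{\lambda_2}{n}\Bigr)
    =n^{n^{\Theta(1/\alpha)}}.
  \]
\end{enumerate}
\end{corollary}
\begin{proof}
All lower bounds follow from Theorem~\ref{thm:sc}, with constant \(k\) in the
first two statements and \(k=n^{\gamma/\alpha}\) in the third. The first upper
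bound is that of \cite{LR99,LLR95,AR98} for the cone of semimetrics. The second
is \eqref{eq:up2}. The third is \eqref{eq:up1} with
\(k=\lceil n^{28/\alpha}\rceil\).
\end{proof}

For superpolynomial size \(n^k\) and arbitrary graphs, our bounds
\(\Omega(\log n/\log k)\) and \(O(\log n/\sqrt{\log k})\) do not match, and we
leave the exact factor open. By \eqref{eq:up1}, a better lower bound would have
to use graphs on which the eigenvalue bound is far from the optimum.

\end{document}
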